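# Worst-case sample sizes of greedy and volume sampling for quasi-optimal approximation in reproducing kernel Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function in a reproducing kernel Hilbert space can be approximated quasi-optimally in a $d$-dimensional subspace from its values at a point set $\boldsymbol x$, provided that a computable constant $\mu(\boldsymbol x)$ is bounded. Hegemann, Nouy and Trunschke study three ways of selecting such points, aiming at a sample size linear in $d$. We determine the sample sizes of all three in the worst case over kernels with prescribed eigenvalues $\lambda_m\asymp m^{-2s}$, $s>1/2$, when the subspace is spanned by the first $d$ eigenfunctions. Here $O(d)$ well-chosen points always suffice. Their bound $d^{1+1/(2s)}$ for continuous volume sampling is sharp. Their subspace-informed volume sampling needs order $d^2$ points, even when followed by optimal subsampling. Their greedy rule, applied to the whole domain, needs order $d^{3/2}+d^{s+1/2}\log d$ points, so faster eigenvalue decay makes its worst case worse. For geometric decay it can need exponentially many points. The extremal kernels are constructed for the purpose and may depend on $d$.

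## 1 Introduction

This paper studies the number of point evaluations needed to certify a quasi-optimal approximation in a reproducing kernel Hilbert space (RKHS).

Let $\mathcal V$ be an RKHS on $\mathcal X$ with kernel $k$, and let $\mathcal V_d\subseteq\mathcal V$ have dimension $d$. For $\boldsymbol x\in\mathcal X^n$, let $P_{\boldsymbol x}$ be the orthogonal projection onto $\operatorname{span}\{k(x_i,\cdot)\}$ and put
$$
\mu(\boldsymbol x):=\max_{v\in\mathcal V_d}\frac{\|v\|}{\|P_{\boldsymbol x}v\|}.
$$
The values of $u$ at $\boldsymbol x$ yield an approximation with error at most $(1+\mu(\boldsymbol x)^2)^{1/2}\operatorname{dist}(u,\mathcal V_d)$ [1]. No method using these values achieves a factor below $\mu(\boldsymbol x)$ [4]. One therefore fixes $\mu_\star>1$ and looks for a small point set with $\mu(\boldsymbol x)\le\mu_\star$.

We work throughout in the benchmark setting of [1]. The integral operator of $k$ has eigenvalues $\lambda=(\lambda_m)$, and $\mathcal V_d$ is spanned by its first $d$ eigenfunctions. The decay is either *algebraic*, $\lambda_m\asymp m^{-2s}$ with $s>1/2$, or *geometric*, $\lambda_m\asymp\alpha^m$ with $0<\alpha<1$. In both cases $O(d)$ suitable points exist (section 3).

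For algebraic decay, Hegemann, Nouy and Trunschke [1] show that $O(d^{1+1/(2s)})$ points from continuous volume sampling suffice. Proposition 1 shows that this order cannot be improved. To obtain smaller samples, they propose subspace-informed volume sampling (SIVS), followed by greedy subsampling. SIVS shows linear sample sizes in their experiments. Our first main result, proved as Theorems 3 and 4, gives its worst case.

> **Theorem.** Assume algebraic decay and use the reference measures proposed in [1]. For every kernel with spectrum $\lambda$, SIVS reaches $\mu\le\mu_\star$ with $O(d^2)$ points, with any prescribed probability below one. Conversely, there are $c>0$ and kernels with spectrum $\lambda$, depending on $d$, with the following property. With probability tending to one as $d\to\infty$, no subset of at most $cd^2$ points of the sample returned by SIVS satisfies $\mu\le\mu_\star$.

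The greedy rule of [1] adds, at each step, a candidate that maximises the trace $\eta$ of the Gramian (see section 2). The preceding theorem leaves open whether this rule succeeds when every point of the domain is a candidate. Call $\boldsymbol x$ a *greedy sequence* if each $x_i$ maximises $\eta(\boldsymbol x_{<i}\oplus y)$ over all $y\in\mathcal X$. Let $n_{\rm gr}(d)$ be the largest length of a greedy sequence with $\mu(\boldsymbol x)>\mu_\star$, over all kernels with spectrum $\lambda$. Section 5 proves our second main result.

> **Theorem.** For fixed $\lambda$ and $\mu_\star$ and all large $d$,
> $$
> \begin{aligned}
> n_{\rm gr}(d)&\asymp d^{3/2}+d^{s+1/2}\log d&&\text{for algebraic decay},\\
> e^{cd}\lesssim n_{\rm gr}(d)&\lesssim\alpha^{-d/2}\log d&&\text{for geometric decay},
> \end{aligned}
> $$
> with $c=c(\alpha)>0$. The lower bounds hold for continuous kernels on compact domains, depending on $d$, and for every tie-breaking rule. The selected points even satisfy $\mu=\infty$.

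Thus the worst case of the greedy rule grows with $s$, while that of volume sampling decreases. For geometric decay, the greedy rule can need exponentially many points where $O(d)$ random points suffice by [1]. For algebraic decay, Corollary 12 gives one fixed kernel that attains the lower bound for infinitely many $d$, up to an arbitrarily slowly vanishing factor.

### 1.1 Structure

Section 2 fixes notation. Section 3 treats optimal points and continuous volume sampling, section 4 treats SIVS, and section 5 treats greedy selection. Section 6 discusses the scope of the results. Two matrix computations are deferred to the appendices.

### 1.2 Related work

**Least squares approximation.** The existence of $O(d)$ good points follows from the bounds of Dolbeault, Krieg and Ullrich [10]. These were made constructive by Chkifa, Dolbeault, Krieg and Ullrich [6]. The closest result to our lower bound for SIVS is the example preceding Remark 24 in [6], where $\Omega(d^2)$ *independent* Christoffel samples are needed for an $L^2$ error of optimal order. We borrow its mechanism, a region of Christoffel mass $1/d$ that needs order $d$ points. We add that the adaptive density of SIVS does not find this region, and that the resulting sample cannot be compressed. Our upper bound uses the usual splitting of the least squares error into head and tail [13].

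**Volume sampling.** Continuous volume sampling was analysed in [3]. Diagonal designs were used for lower bounds on discrete volume sampling in [8]. Volume-rescaled sampling is known to be an independent sample together with $d$ further points [9]. Lemma 2 is an analogue for SIVS, with a different proof.

**Greedy selection.** The guarantee in [1], based on [7], depends on sparse eigenvalues of the normalised kernel matrix. Altschuler et al. [2] give a guarantee in terms of the conditioning of an optimal subset, and show it to be tight. Neither is a bound in terms of $\lambda$. Binev, Cohen, Mula and Nichols [5] analyse collective OMP, which normalises the candidates differently. Their estimate, in terms of an $\ell^1$-type norm of the basis, leads to $O(d^{2s+1})$ points for algebraic decay. Fornace and Lindsey [12] compare greedy trace maximisation with volume sampling when the target is the whole kernel matrix. Misleading a greedy method by decoy vectors is a familiar device (see [2]), and our way of ordering them is a flat-limit argument in the spirit of [11]. We know of no earlier matching bounds for the present problem.

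## 2 Notations

- $\lambda$ is positive, non-increasing and summable. We put $\Lambda:=\sum_m\lambda_m$, $T:=\sum_{m>d}\lambda_m$ and $L:=\sum_{m\le d}\lambda_m^{-1}$. For algebraic decay, $T\asymp d\lambda_d$ and $L\asymp d^{2s+1}$.
- A *kernel with spectrum* $\lambda$ is $k(x,y)=\sum_m\lambda_m\phi_m(x)\phi_m(y)$. Here the $\phi_m$ are orthonormal in $L^2(\nu)$ for a probability measure $\nu$, and the $e_m:=\sqrt{\lambda_m}\phi_m$ form an orthonormal basis of $\mathcal V$.
- Replacing $(\nu,k)$ by $(\nu/a,ak)$ changes neither $\lambda$, nor $\mu$, nor any of the methods. The examples may therefore use finite measures.
- $\|\cdot\|$ is the norm of $\mathcal V$, $k_y:=k(y,\cdot)$, and $P$ is the orthogonal projection onto $\mathcal V_d=\operatorname{span}\{e_1,\dots,e_d\}$.
- $\oplus$ denotes concatenation, and $\boldsymbol x_{<i}$, $\boldsymbol x_{\le i}$ are initial segments of $\boldsymbol x$.
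- $\|v\|_{\boldsymbol x}:=\|P_{\boldsymbol x}v\|$ is the least norm of a function that agrees with $v$ on $\boldsymbol x$. In particular, adding points never increases $\mu$.
- $G^{\boldsymbol x}:=PP_{\boldsymbol x}|_{\mathcal V_d}$ is the Gramian and $\eta(\boldsymbol x):=\operatorname{tr}G^{\boldsymbol x}$. We have $0\preceq G^{\boldsymbol x}\preceq I$ and
$$
1-\mu(\boldsymbol x)^{-2}=\|I-G^{\boldsymbol x}\|=\|P(I-P_{\boldsymbol x})\|^2. \tag{1}
$$
- Adding a point is a rank-one update of $P_{\boldsymbol x}$. With $Q=I-P_{\boldsymbol x}$ and $0/0:=0$, the *gain* of $y$ is
$$
\eta(\boldsymbol x\oplus y)-\eta(\boldsymbol x)=\|PQk_y\|^2/\|Qk_y\|^2. \tag{2}
$$
- $K(y):=\|k_y\|^2$, $K_d(y):=\|Pk_y\|^2$ and $\mathfrak K:=\sum_{m\le d}\phi_m^2$. The Christoffel measure is $\rho:=d^{-1}\mathfrak K\nu$.
- Constants in $\lesssim$ and $\asymp$ may depend on $\lambda$ and $\mu_\star$, but not on $d$ or on the kernel.

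## 3 Optimal points and continuous volume sampling

By [6, Corollary 12], for every $m$ there are $2m$ points such that each $f\in\mathcal V$ vanishing on them satisfies
$$
\|f\|_{L^2}^2\le C\Big(\lambda_{m+1}+\frac1m\sum_{j>m}\lambda_j\Big)\|f\|^2,
$$
with a universal constant $C$. Since $\|Pf\|^2\le\lambda_d^{-1}\|f\|^2_{L^2}$, equation (1) gives $1-\mu^{-2}\lesssim\lambda_m/\lambda_d$ for both types of decay. Hence $O(d)$ points suffice.

Continuous volume sampling draws $\boldsymbol x$ with density proportional to $\det(k(x_i,x_j))$ with respect to $\nu^{\otimes n}$. For algebraic decay, [1, section 4] gives $\mathbb P[\mu>\mu_\star]\lesssim d^{2s+1}/n^{2s}$. The converse is elementary.

**Proposition 1.** *Assume algebraic decay. There is a kernel with spectrum $\lambda$ for which continuous volume sampling satisfies $\mathbb P[\mu(\boldsymbol x)<\infty]\lesssim n^{2s}/d^{2s+1}$ for all $n$ and $d$.*

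*Proof.* Take $\mathcal X=\mathbb N$, $\nu(\{m\})=2^{-m}$ and $\phi_m=2^{m/2}1_{\{m\}}$. An $n$-element set $S$ has probability $p(S)\propto\prod_{m\in S}\lambda_m$, and $\mu<\infty$ requires $S\supseteq\{1,\dots,d\}$.

For such a set, exchange some $i\le d$ for some $j\notin S$. The new set has probability $p(S)\lambda_j/\lambda_i$. It determines $i$ and leaves at most $n$ possibilities for $j$. Summing over $S,i,j$ gives $\mathbb P[\mu<\infty]\,L\sum_{j>n}\lambda_j\le n$. ∎

## 4 Subspace-informed volume sampling

We use Algorithm 1 of [1] with the reference measures from section 8 of that paper. Define
$$
q(y\mid\boldsymbol x):=\frac{\operatorname{dist}(Pk_y,\operatorname{span}\{Pk_{x_i}\})^2}{\operatorname{dist}(k_y,\operatorname{span}\{k_{x_i}\})^2},
\qquad
1+r(y\mid\boldsymbol x):=\frac{\det G^{\boldsymbol x\oplus y}}{\det G^{\boldsymbol x}},
$$
and $\rho_0:=\mathfrak K\,(K/K_d)\,\nu$ on $\{K_d>0\}$. The point $x_i$ is drawn proportionally to $q(\cdot\mid\boldsymbol x_{<i})\rho_0$ for $i\le d$, and to $(1+r(\cdot\mid\boldsymbol x_{<i}))\rho$ for $i>d$. Note that $r\ge0$ and
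$$
\det G^{\boldsymbol x_{\le d}}=\prod_{i\le d}q(x_i\mid\boldsymbol x_{<i}).
$$
We regard the process as an infinite sequence. SIVS stops it as soon as $\mu\le\mu_\star$. Algorithm 2 of [1] stops it at a threshold in $(1,\mu_\star]$ and then subsamples.

### 4.1 An upper bound

The adaptive part of the density contributes few points, however long the process runs.

**Lemma 2.** *The SIVS sequence can be realised so that it contains an i.i.d. sequence with law $\rho$ as a subsequence. The number $X$ of all other terms satisfies*
$$
\mathbb EX\le d+2d\log(\Lambda/\lambda_d).
$$

*Proof.* Write $D_n:=\det G^{\boldsymbol x_{\le n}}\le1$. Since $\lambda_1^{-1}\le\mathfrak K/K_d\le\lambda_d^{-1}$, we have $\rho_0(\mathcal X)\le\Lambda/\lambda_d$.

For $i\le d$, choose a unit vector $v\in\mathcal V_d$ orthogonal to $Pk_{x_1},\dots,Pk_{x_{i-1}}$. Then $q(y\mid\boldsymbol x_{<i})\ge v(y)^2/K(y)$, so
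$$
\int q\,d\rho_0\ge\lambda_1^{-1}\|v\|_{L^2}^2\ge\lambda_d/\lambda_1.
$$
The conditional expectation of $1/q(x_i\mid\boldsymbol x_{<i})$ is at most $\rho_0(\mathcal X)/\int q\,d\rho_0\le(\Lambda/\lambda_d)^2$. Therefore $\mathbb E[1/D_d]\le(\Lambda/\lambda_d)^{2d}$.

For $i>d$, let $Z_i:=\int(1+r(y\mid\boldsymbol x_{<i}))\,d\rho(y)\ge1$. Then $\mathbb E[Z_iD_{i-1}/D_i\mid\boldsymbol x_{<i}]=1$. Consequently,
$$
\mathbb E\prod_{i=d+1}^nZ_i\le\mathbb E\Big[D_n^{-1}\prod_{i=d+1}^nZ_i\Big]=\mathbb E[1/D_d].
$$

Realise step $i>d$ as follows. With probability $1/Z_i$, take the next unused term of an independent i.i.d. sequence with law $\rho$. Otherwise draw proportionally to $r\rho$. The second case has probability $1-1/Z_i\le\log Z_i$. By Jensen's inequality, its expected number of occurrences up to any time is at most $\log\mathbb E[1/D_d]$. ∎

**Theorem 3.** *For every kernel with spectrum $\lambda$, the first $2n$ points of SIVS satisfy*
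$$
\mathbb P[\mu(\boldsymbol x_{\le2n})>\mu_\star]\le de^{-n/(8d)}+\frac{4dT}{n\lambda_d(\mu_\star^2-1)}+\frac{d+2d\log(\Lambda/\lambda_d)}{n}.
$$
*For algebraic decay and $n\ge d^2$, the right-hand side is $O(d^2/n)$.*

*Proof.* The last term bounds $\mathbb P[X>n]$. It remains to treat $n$ independent points $\boldsymbol y$ with law $\rho$.

Let $\mathcal L$ be the least squares projection onto $\mathcal V_d$ for
$$
\langle u,v\rangle_n:=\frac dn\sum_i\frac{u(y_i)v(y_i)}{\mathfrak K(y_i)}.
$$
By the matrix Chernoff inequality [14], the matrix $(\langle\phi_i,\phi_j\rangle_n)_{i,j\le d}$ has smallest eigenvalue at least $1/2$, except with probability $de^{-n/(8d)}$. On this event, $v=\mathcal LP_{\boldsymbol y}v$ for $v\in\mathcal V_d$, so
$$
\mu(\boldsymbol y)^2\le\|\mathcal L\|^2\le1+\sum_{m>d}\|\mathcal Le_m\|^2\le1+\frac4{\lambda_d}\sum_{m>d}\sum_{j\le d}\langle e_m,\phi_j\rangle_n^2.
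$$
Each $\langle e_m,\phi_j\rangle_n$ in this sum has mean zero, and the inner sum has expectation at most $d\lambda_m/n$. Markov's inequality concludes the proof. ∎

### 4.2 A sample that cannot be subsampled

**Theorem 4.** *Assume algebraic decay. There is $c>0$ such that, for each large $d$ and $N:=\lfloor cd^2\rfloor$, some kernel with spectrum $\lambda$ has the following properties with probability tending to one as $d\to\infty$.*

1. *The first $3N$ points of SIVS satisfy $\mu=1$.*
2. *Every subset of these points with $\mu\le\mu_\star$ has more than $N$ elements.*

By the first property, the process stops within $3N$ steps for every threshold. The second property then applies to every subsampling rule.

*Proof.* Fix $\kappa\ge\sup_d\lambda_d/\lambda_{2d}$, and put $\delta:=(8\kappa\mu_\star^2)^{-1}$ and $c:=\delta/(54\kappa)$.

*The kernel.* Let $\mathcal X$ be the disjoint union of
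$$
A=\{1,\dots,d\},\qquad C=\{1,\dots,d-1\}\times[0,1],
$$
and a circle, each with its uniform probability measure. We write points of $C$ as $(i,\xi)$ and call $C_i:=\{i\}\times[0,1]$ a cluster. The following functions, extended by zero, are orthonormal.

- $\phi_i=\sqrt{d-1}\,1_{C_i}$ for $i<d$.
- $\phi_d=\sqrt{1-\varepsilon^2}\,1_A+\varepsilon\sqrt2\cos(N\pi\xi)1_C$, where $\varepsilon:=4^{-N-1}\mu_\star^{-1}(\lambda_{2d+N}/\lambda_d)^{1/2}$.
- $\phi_{d+1},\dots,\phi_{2d-1}$ are an orthonormal basis of the mean-zero functions on $A$.
- $\phi_{2d-1+j}=\sqrt2\cos(j\pi\xi)1_C$ for $1\le j<N$.
- The remaining $\phi_m$ are the trigonometric basis on the circle.

Then $\rho(A)\le1/d$, $\rho(C_i)\ge1/d$, and the circle is never sampled. Every element of $\mathcal V_d$ is constant on $A$.

*Step 1: a set with at most $\delta d$ points in $A$ and at most $N$ points in $C$ has $\mu>\mu_\star$.* Let $S$ be its part in $A$, and choose $S'\subseteq A\setminus S$ with $|S'|=|S|$. Let $\xi_1,\dots,\xi_N$ include the second coordinates of its points in $C$. The function
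$$
g(\xi):=\cos(N\pi\xi)-2^{N-1}\prod_{l=1}^N(\cos\pi\xi-\cos\pi\xi_l)
$$
is a cosine polynomial of degree less than $N$, and $|g|\le4^N$. Thus
$$
f:=\sqrt{1-\varepsilon^2}\,(1_S-1_{S'})+\varepsilon\sqrt2\,g1_C
$$
belongs to $\mathcal V$ and agrees with $\phi_d$ on the set. Moreover,
$$
\|f\|\le\Big(\frac{2\delta}{\lambda_{2d}}\Big)^{1/2}+\frac{\sqrt2\,\varepsilon4^N}{\lambda_{2d+N}^{1/2}}<\frac1{\mu_\star\sqrt{\lambda_d}}=\frac{\|\phi_d\|}{\mu_\star}.
$$

*Step 2: SIVS rarely visits $A$.* Suppose that $G^{\boldsymbol x}$ is invertible and that $\boldsymbol x$ has between $1$ and $d-2$ distinct points in $A$. Let $y\in A$ be unsampled. Choose a sampled $y'\in A$ and an unsampled $y''\in A\setminus\{y\}$.

For $v\in\mathcal V_d$ and $f:=P_{\boldsymbol x}v$, we have $v(y)=v(y')=f(y')$. Hence
$$
\tilde f:=f+(f(y')-f(y))(1_{\{y\}}-1_{\{y''\}})
$$
agrees with $v$ on $\boldsymbol x\oplus y$. A difference of two point indicators on $A$ lies in $\operatorname{span}\{\phi_{d+1},\dots,\phi_{2d-1}\}$ and has squared $L^2$ norm $2/d$. Therefore
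$$
|f(y')-f(y)|\le\sqrt{2d\lambda_d}\,\|f\|,\qquad
\|1_{\{y\}}-1_{\{y''\}}\|\le\sqrt{2/(d\lambda_{2d})}.
$$
Since the update of the Gramian has rank at most one,
$$
1+r(y\mid\boldsymbol x)=\max_{v\in\mathcal V_d}\frac{\|v\|^2_{\boldsymbol x\oplus y}}{\|v\|^2_{\boldsymbol x}}\le(1+2\sqrt\kappa)^2\le9\kappa.
$$
The next point is thus a new point of $A$ with probability at most $9\kappa/d$.

At most one of the first $d$ points lies in $A$, because their Gramian is invertible. So the number of distinct points in $A$ after $3N$ steps, capped at $d-1$, is stochastically dominated by $1+\operatorname{Bin}(3N,9\kappa/d)$. The binomial has mean at most $\delta d/2$. By Chebyshev's inequality, at most $\delta d$ points of $A$ are sampled, with probability tending to one. Together with step 1, this proves the second property.

*Step 3: the points in $C$ determine $\mathcal V_d$.* By Lemma 2, the first $3N$ points contain $2N$ terms of the i.i.d. sequence, except with probability $O(d\log d/N)$. These terms miss some cluster with probability at most $de^{-2N/d}$. The expected number of them outside $C$ is at most $2N/d$. With probability tending to one, they therefore include one point in each cluster and $N$ further points in $C$.

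Condition on which cluster, if any, contains each term. The second coordinates are then independent and have densities. On $C$, an element of $\mathcal V$ has the form $a_i+p(\xi)$, where $p$ is a cosine polynomial of degree at most $N$ without constant term. Those vanishing at one given point per cluster form a space of dimension $N$. Each non-zero member has $p\ne0$, and hence finitely many zeros. Each further point therefore lowers the dimension by one, almost surely.

So every $f\in\mathcal V$ vanishing on the sample vanishes on $C$. The eigenfunctions that are not zero on $C$ are linearly independent there, and they include $\phi_1,\dots,\phi_d$. Hence $Pf=0$, and (1) gives $\mu=1$. ∎

## 5 Greedy selection

### 5.1 An upper bound

**Theorem 5.** *Let $\theta:=1-\mu_\star^{-2}$. For every kernel with spectrum $\lambda$, a greedy sequence with $\mu>\mu_\star$ has length*
$$
n\le\sqrt{\Lambda L}\,\log\frac{ed}\theta+\frac{2T}\theta\sqrt{\frac L{\lambda_d}}.
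$$

*Proof.* Consider an initial segment $\boldsymbol x$ of the sequence. Put
$$
Q=I-P_{\boldsymbol x},\qquad H=I-G^{\boldsymbol x},\qquad a=\operatorname{tr}H,\qquad R^2=\sum_{m\le d}\lambda_m\|He_m\|^2.
$$
Orthonormality of the $\phi_m$ and the Cauchy–Schwarz inequality give
$$
\begin{aligned}
\int\|PQk_y\|^2\,d\nu(y)&=\sum_m\lambda_m\|PQe_m\|^2\ge R^2,\\
\int\|Qk_y\|^2\,d\nu(y)&\le\sum_{m\le d}\lambda_m\langle He_m,e_m\rangle+T\le\sqrt\Lambda R+T.
\end{aligned}
$$
By (2), the largest gain $\Delta$ satisfies $1/\Delta\le\sqrt\Lambda/R+T/R^2$.

Cauchy–Schwarz also gives $a\le\sqrt L\,R$, and (1) gives $R\ge\sqrt{\lambda_d}\,\theta$. With $a_\star:=\theta\sqrt{\lambda_dL}\in[\theta,d]$, we obtain
$$
\frac1\Delta\le F(a):=\frac{\sqrt{\Lambda L}}{\max\{a,a_\star\}}+\frac{TL}{\max\{a,a_\star\}^2}.
$$
The step lowers $a$ by $\Delta$. Since $F$ is non-increasing, $1\le\int_{a-\Delta}^aF$. Summing over the steps yields $n\le\int_0^dF$, which is at most the stated bound. ∎

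This gives both upper bounds for $n_{\rm gr}$ in the introduction. If a maximiser does not exist, one may take a point with at least half the supremal gain, which at most doubles the bound.

### 5.2 From matrices to kernels

We now reduce the lower bound to a problem about $d\times d$ matrices. Assume without loss of generality that $\lambda_1=1$, and let $d\ge4$. Identify $\mathcal V$ with $\ell^2$ through the basis $(e_m)$, and write $|\cdot|$ for the norm.

Let $\varphi_1=1$, $\varphi_{2j}=\sqrt2\cos(2\pi j\,\cdot)$ and $\varphi_{2j+1}=\sqrt2\sin(2\pi j\,\cdot)$ on the circle $\mathbb T=\mathbb R/\mathbb Z$. Define
$$
\psi_y:=\sum_m\sqrt{\lambda_m}\varphi_m(y)e_m,\qquad b_y:=P\psi_y,\qquad t_y:=|\psi_y-b_y|,
$$
and
$$
t^2:=\sum_{m\ge d+3}\lambda_m,\qquad\omega^2:=2\sum_{m\ge d/2}\lambda_m.
$$
Pairing sines with cosines shows that $t_y\ge t$. The part of $\psi_y$ with indices $m\ge d/2$ has norm at most $\omega$.

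For a symmetric operator $0\preceq H\preceq I$ on $\mathcal V_d$, put
$$
\Gamma(H):=\max_{y\in\mathbb T}\frac{|Hb_y|^2}{\langle Hb_y,b_y\rangle+t_y^2}<1.
$$

**Definition 6.** A vector $h\in\mathcal V_{d-1}$ is an *admissible step* from $H$ to $H-hh^\intercal$ if $H-hh^\intercal\succeq0$ and $|h|^2>\Gamma(H)$. A *schedule* is a sequence of admissible steps starting from $H_0=I$.

**Proposition 7.** *Suppose that a schedule of length $N$ exists. Then there is a continuous kernel with spectrum $\lambda$, on the union of $\mathbb T$ and a finite set $C$, with the following properties. Greedy sequences of length $N$ exist, they all lie in $C$, and $\phi_d$ vanishes on $C$. In particular, they all have $\mu=\infty$.*

*Proof.* Let $h_1,\dots,h_N$ be the schedule and $H_n:=I-\sum_{j\le n}h_jh_j^\intercal$. Since $H_N\succeq0$, the Gram matrix of the $h_j$ is at most $I_N$. Put
$$
\Theta:=\big(I_N-(\langle h_i,h_j\rangle)_{i,j}\big)^{1/2},\qquad w_j:=h_j+\sum_{l=1}^N\Theta_{jl}e_{m_0+l},
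$$
where $m_0\ge d$. The $w_j$ are orthonormal, $Pw_j=h_j$ and $w_j\perp e_d$. Let $Q_n$ be the projection onto the complement of $w_1,\dots,w_n$.

As $m_0\to\infty$, we have $\langle\psi_y,w_j\rangle\to\langle b_y,h_j\rangle$ uniformly in $y$. Hence, uniformly,
$$
PQ_n\psi_y\to H_nb_y,\qquad|Q_n\psi_y|^2\to\langle H_nb_y,b_y\rangle+t_y^2.
$$
Fix $m_0$ so large that, for all $n<N$,
$$
\min_y|Q_n\psi_y|>0,\qquad\max_y\frac{|PQ_n\psi_y|^2}{|Q_n\psi_y|^2}<|h_{n+1}|^2. \tag{3}
$$

Let $C$ be a set of $N$ points in $[0,1]$, regarded as disjoint from $\mathbb T$. Give $\mathbb T$ and $C$ their uniform probability measures. For $y\in C$, define
$$
\psi_y^\varepsilon:=\sum_{j=1}^N\varepsilon^jy^{j-1}w_j.
$$
The second moment $E_\varepsilon$ of these vectors is $O(\varepsilon^2)$ and is supported on the first $m_0+N$ coordinates.

With $\Sigma:=\operatorname{diag}(\lambda)$ and $\varepsilon$ small, let $B_\varepsilon$ equal $(\Sigma-E_\varepsilon)^{1/2}\Sigma^{-1/2}$ on these coordinates and the identity on the others. For $y\in\mathbb T$, put $\psi_y^\varepsilon:=B_\varepsilon\psi_y$. The total second moment is then exactly $\Sigma$. Thus $k(x,y):=\langle\psi_x^\varepsilon,\psi_y^\varepsilon\rangle$ has spectrum $\lambda$, with $\phi_m(y)=\lambda_m^{-1/2}\langle\psi_y^\varepsilon,e_m\rangle$, and $k_y$ is identified with $\psi_y^\varepsilon$. In particular, $\phi_d=0$ on $C$.

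For distinct $y_1,\dots,y_l\in C$, the divided difference of $y\mapsto\psi_y^\varepsilon$ at these points is $\varepsilon^l(w_l+O(\varepsilon))$. So for any $n$ distinct points $\boldsymbol x$ of $C$, we have $I-P_{\boldsymbol x}\to Q_n$ in norm as $\varepsilon\to0$.

If $n<N$, the gain of any new point of $C$ therefore tends to $|h_{n+1}|^2$. Since $B_\varepsilon\to I$, the gain of $y\in\mathbb T$ tends uniformly to the quotient in (3). There are finitely many choices of $\boldsymbol x$. For small $\varepsilon$, every new point of $C$ thus has a strictly larger gain than every point of $\mathbb T$ and every repeated point. The claim follows by induction. ∎

### 5.3 Long schedules

If $He_i=e_i$ and $i<d$, then $e_i$ is an admissible step. We call this *removing* the coordinate $i$. Afterwards $\Gamma$ no longer depends on that coordinate of $b_y$. For an index set $\mathcal I$, let $P_{\mathcal I}$ be the coordinate projection.

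The first schedule exploits the tail of the spectrum.

**Lemma 8.** *For algebraic decay and large $d$, there is a schedule of length $\gtrsim d^{3/2}$.*

*Proof.* Choose a constant $C_1$ with $\omega^2\le C_1t^2$ and $d\lambda_d\le C_1t^2$. Let $\mathcal I:=\{i:d/2\le i<d\}$ and remove all coordinates outside $\mathcal I\cup\{d\}$.

From now on $|Hb_y|^2\le\langle Hb_y,b_y\rangle\le\omega^2$, so $\Gamma(H)\le C_1/(1+C_1)$. For large $d$, the steps $(1-d^{-1/2})^{1/2}e_i$, $i\in\mathcal I$, are therefore admissible. They lead to $d^{-1/2}P_{\mathcal I}+e_de_d^\intercal$.

Every diagonal $H\succeq0$ below this matrix satisfies
$$
\Gamma(H)\le(\omega^2/d+2\lambda_d)/t^2\le3C_1/d.
$$
We may thus take the step $(4C_1/d)^{1/2}e_i$ a total of $\lfloor\sqrt d/(4C_1)\rfloor$ times for each $i\in\mathcal I$. ∎

The second schedule exploits the largest eigenvalue. Suppose that $H$ contains a small term $zz^\intercal$, with $z$ correlated with $e_1$. This term can dominate $\langle Hb_y,b_y\rangle$ and hold all gains on $\mathbb T$ near $|z|^2$. The difficulty is to reach such a state, because initially $\Gamma$ is very close to one and only steps of almost unit length are admissible. The next lemma, proved in Appendix A, does this by repeated amplification.

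Let $\mathcal I\neq\emptyset$ and $\mathcal J$ be disjoint sets of indices in $[d/2,d)$. Put $U:=\operatorname{span}\{e_j:j\in\{1\}\cup\mathcal J\}$ and $\ell:=\dim U$. Given positive $c_1,\dots,c_\ell$ with $\sum c_j^2=1$, choose an orthonormal basis $(o_j)$ of $U$ with $e_1=\sum c_jo_j$. For $z=\sum z_jo_j$ with all $z_j>0$, write
$$
\sigma_n:=\sum_{j\le n}c_jz_j,\qquad\varrho_n:=\Big(\sum_{j>n}c_j^2\Big)^{1/2}.
$$

**Lemma 9.** *Suppose that*
$$
\omega+|z|\le\tfrac14\min_jc_j,\qquad3\varrho_nz_{n+1}\le t+\sigma_n\quad(0\le n<\ell). \tag{4}
$$
*Then some schedule ends at $zz^\intercal+P_{\mathcal I}+e_de_d^\intercal$. Moreover, $\langle z,b_y\rangle\ge\frac34\sigma_\ell$ for all $y\in\mathbb T$.*

From this state, many short steps are admissible. The proof is in Appendix B.

**Lemma 10.** *Suppose in addition that, for some $\gamma\le1/288$,*
$$
|z|^2\le\gamma,\qquad\gamma\langle z,b_y\rangle^2\ge2\sum_{i\in\mathcal I}\lambda_i\quad(y\in\mathbb T). \tag{5}
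$$
*Then the schedule can be continued by at least $|\mathcal I|\log(2|\mathcal I|)/(96\gamma)$ steps.*

**Theorem 11.** *For large $d$, there is a schedule of length $\gtrsim d^{3/2}+d^{s+1/2}\log d$ for algebraic decay, and one of length $\gtrsim e^{cd}$, with $c=c(\alpha)>0$, for geometric decay. By Proposition 7, the same lower bounds hold for $n_{\rm gr}(d)$.*

*Proof. Algebraic decay.* By Lemma 8, it suffices to reach the length $d^{s+1/2}\log d$. Here $t\asymp\omega\asymp d^{1/2-s}$. Take
$$
\ell:=2\lceil\log^3d\rceil,\qquad c_j:=\ell^{-1/2},\qquad\gamma:=3\omega.
$$
Let $\mathcal J$ consist of $\ell-1$ indices in $[d/2,d)$, and let $\mathcal I$ consist of the others. Define recursively
$$
z_{n+1}:=\min\big\{\sqrt{\gamma/\ell},\ (t+\sigma_n)/3\big\}.
$$
Then $|z|^2\le\gamma$, and (4) holds for large $d$.

As long as the second term gives the minimum, $t+\sigma_n$ grows by the factor $1+1/(3\sqrt\ell)$ per step. Since
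$$
t\big(1+1/(3\sqrt\ell)\big)^{\ell/2}\ge te^{\sqrt\ell/12}\to\infty,
$$
we have $z_n=\sqrt{\gamma/\ell}$ for all $n>\ell/2$ when $d$ is large. Hence $\sigma_\ell\ge\sqrt\gamma/2$, and Lemma 9 gives
$$
\gamma\langle z,b_y\rangle^2\ge\tfrac9{64}\gamma^2\ge\omega^2\ge2\sum_{i\in\mathcal I}\lambda_i.
$$
Lemma 10 now provides $\gtrsim\omega^{-1}d\log d\asymp d^{s+1/2}\log d$ steps.

*Geometric decay.* Here $t\asymp\alpha^{d/2}$ and $t\le\omega\asymp\alpha^{d/4}$. Fix $\zeta\in(0,1/4]$ with $6^\zeta<\alpha^{-1/4}$, and take
$$
\ell:=\lfloor\zeta d\rfloor,\qquad\mathcal I:=\{d-1\},\qquad\mathcal J:=\{d-\ell,\dots,d-2\}.
$$
Choose $c_j$ proportional to $2^{-j}$. Then $c_j\ge2^{-j}$ and $\varrho_n\le2c_{n+1}$. Define $z_{n+1}:=(t+\sigma_n)/(6c_{n+1})$, so that the second condition in (4) holds.

We obtain $t+\sigma_n=(7/6)^nt$ and $z_{n+1}\le3^nt$, whence $|z|\le3^\ell t$. By the choice of $\zeta$, $2^\ell(\omega+|z|)\to0$. This gives the first condition in (4) for large $d$.

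With $\gamma:=(6/7)^\ell$, we have $|z|^2\le\gamma$ and
$$
\gamma\langle z,b_y\rangle^2\gtrsim(7/6)^\ell t^2\asymp(7/6)^\ell\lambda_{d-1}.
$$
So (5) holds for large $d$, and Lemma 10 provides $\gtrsim(7/6)^\ell$ steps. ∎

### 5.4 One kernel for infinitely many dimensions

**Corollary 12.** *Assume algebraic decay and let $0<\delta_d\to0$. There is one kernel with spectrum $\lambda$ such that, for infinitely many $d$, greedy sequences of length $\lfloor\delta_d(d^{3/2}+d^{s+1/2}\log d)\rfloor$ exist and all have $\mu=\infty$.*

*Proof.* In Proposition 7, project all vectors $\psi_y^\varepsilon$ onto the first $m_1\ge m_0+N$ coordinates. For large $m_1$, the strict inequalities between the gains persist. This gives an example of finite rank with eigenvalues $\lambda_1,\dots,\lambda_{m_1}$.

We construct such blocks inductively. Suppose that the previous blocks use $\lambda_1,\dots,\lambda_M$. Apply Theorem 11 to the sequence $(\lambda_{M+m})_m$ in dimension $d-M$. Its constant depends on $M$ but not on $d$, so it exceeds $\delta_d$ for some large $d$. The corresponding finite-rank example is the next block.

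Take the disjoint union of the blocks. Give block $l$ the measure $2^{-l}\nu_l$ and the kernel $2^lk_l$, and let the kernel vanish between blocks. For the dimension $d$ belonging to block $l$, the space $\mathcal V_d$ contains all earlier blocks and is orthogonal to all later ones. Gains outside block $l$ are therefore $0$ or $1$. The gain of a point depends only on the points selected in its own block. So the points selected in block $l$ form a greedy sequence for that block, and $\phi_d$ vanishes at every selected point. ∎

## 6 Discussion

**General.** For algebraic decay, none of the three methods admits a linear sample size bound that depends only on the eigenvalues. Among their worst cases, that of SIVS is larger than that of the continuous volume sampling it was designed to improve.

**Theory.** For geometric decay we have shown that $\log n_{\rm gr}(d)\asymp d$, but we have not determined the exponential rate. Theorem 4 concerns the sample at which the algorithm stops, with the reference measures of [1]. It makes no claim about other reference measures or about subsampling a much larger sample.

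**Application.** The examples contain nearly coincident or nearly dependent evaluation functionals and are analysed in exact arithmetic. They do not contradict the experiments of [1], which concern particular Sobolev kernels. They show that an explanation of those experiments must use more than the spectrum. When only the spectral structure is available, the barrier method of [6] provides $O(d)$ points, as explained in section 3.

## A Proof of Lemma 9

Remove all coordinates outside $\{1,d\}\cup\mathcal I\cup\mathcal J$, and work in the span of the remaining ones. There $b:=b_y$ has the form $e_1+b'$ with $|b'|\le\omega$. In particular,
$$
\langle z,b\rangle=\sum_jz_j(c_j+\langle b',o_j\rangle)\ge\tfrac34\sigma_\ell.
$$

Let $S:=(I-zz^\intercal)^{1/2}$ and take the steps $h_j:=So_j\in U$, $1\le j\le\ell$. They satisfy $|h_j|^2=1-z_j^2$. After $n$ steps the state is $H=I-S\Pi S\succeq0$, where $\Pi$ projects onto $o_1,\dots,o_n$. For $n=\ell$ this is $zz^\intercal+P_{\mathcal I}+e_de_d^\intercal$. It remains to show that $1-\Gamma(H)>z_{n+1}^2$ for $n<\ell$.

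We have
$$
H-H^2=S\Pi(I-S^2)\Pi S=S\Pi zz^\intercal\Pi S
$$
and $\langle Hb,b\rangle=\langle z,b\rangle^2+|(I-\Pi)Sb|^2$. Therefore
$$
1-\frac{|Hb|^2}{\langle Hb,b\rangle+t_y^2}=\frac{t_y^2+\langle\Pi z,Sb\rangle^2}{t_y^2+\langle z,b\rangle^2+|(I-\Pi)Sb|^2}.
$$
By (4), $|Sb-e_1|\le|z|^2+\omega\le\frac14\min_jc_j$. This gives $\langle\Pi z,Sb\rangle\ge\frac34\sigma_n$, so the numerator is at least
$$
t^2+\tfrac9{16}\sigma_n^2\ge\tfrac9{32}(t+\sigma_n)^2.
$$
Since $\varrho_n\ge\min_jc_j$, we also have
$$
t_y\le\tfrac14\varrho_n,\qquad|\langle z,b\rangle|\le\tfrac5{16}\varrho_n,\qquad|(I-\Pi)Sb|\le\tfrac54\varrho_n.
$$
The denominator is thus less than $2\varrho_n^2$. Consequently,
$$
1-\Gamma(H)\ge\frac9{64}\,\frac{(t+\sigma_n)^2}{\varrho_n^2}>\frac{(t+\sigma_n)^2}{9\varrho_n^2}\ge z_{n+1}^2. \qquad∎
$$

## B Proof of Lemma 10

Put $M:=zz^\intercal+P_{\mathcal I}\preceq I$ and $\varepsilon:=24\gamma\le1/12$. The range of $M$ has dimension $p:=|\mathcal I|+1\ge2$. Choose an orthonormal basis $u_1,\dots,u_p$ of this range with $\langle u_j,z\rangle^2=|z|^2/p$. Then $\langle Mu_j,u_j\rangle\ge1-1/p\ge1/2$.

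For $\tau\in(0,1]$, consider the $p$ steps $h_j:=\sqrt{\varepsilon\tau}\,M^{1/2}u_j$. They satisfy $|h_j|^2\ge\varepsilon\tau/2$ and lead from $\tau M+e_de_d^\intercal$ to $(1-\varepsilon)\tau M+e_de_d^\intercal$. The intermediate states are
$$
H=\tau M^{1/2}(I-\varepsilon\Pi)M^{1/2}+e_de_d^\intercal\succeq0,
$$
where $\Pi$ is an orthogonal projection. We show that the steps are admissible whenever $\tau^2\ge1/(2|\mathcal I|)$.

Let $b=b_y$ and $\beta:=\langle Mb,b\rangle\ge\langle z,b\rangle^2$. By (5),
$$
|Mb|^2=|z|^2\langle z,b\rangle^2+|P_{\mathcal I}b|^2\le2\gamma\beta,\qquad
\lambda_d\le\frac{\gamma\beta}{2|\mathcal I|}\le\gamma\beta\tau^2.
$$
It follows that
$$
|Hb|^2\le2\tau^2|Mb|^2+2\varepsilon^2\tau^2\beta+2\lambda_d\le(6\gamma+2\varepsilon^2)\tau^2\beta.
$$
On the other hand, $\langle Hb,b\rangle\ge(1-\varepsilon)\tau\beta$. Hence
$$
\Gamma(H)\le\frac{6\gamma+2\varepsilon^2}{1-\varepsilon}\,\tau\le\frac5{11}\varepsilon\tau<|h_j|^2.
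$$

Apply this successively with $\tau=(1-\varepsilon)^l$ for $l=0,1,\dots$. Since $\tau^2\ge e^{-4\varepsilon l}$, every integer $0\le l\le\log(2|\mathcal I|)/(4\varepsilon)$ is allowed. This gives at least $|\mathcal I|\log(2|\mathcal I|)/(96\gamma)$ steps. ∎
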